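\documentclass{amsart}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title[Synchronizable networks]
{Which networks of phase-oscillators admit stable synchronization?}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine which networks of identical phase-oscillators, with a
real connection matrix of constant row sum, have a locally
asymptotically stable synchronized oscillation for some choice of
dynamics and coupling. The condition is combinatorial, and it holds
for many networks on which every linearly nondegenerate coupling is
unstable. A single smooth coupling function works for all networks
that satisfy it, whatever their size and the signs of their
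connections. The basin may depend on the network, and the stability
is not exponential. Deciding the condition is coNP-complete.
\end{abstract}

\maketitle

\section{Introduction}

A network of $n\geq 2$ identical phase-oscillators with additive
inputs is described by
\begin{equation}
\label{gen}
\theta_i'=S\Big(\theta_i,\sum_{j=1}^n c_{ij}f(\theta_i,\theta_j)\Big),
\qquad 1\leq i\leq n.
\end{equation}
The functions $S(\phi,y)$ and $f(\alpha,\beta)$ are of class $C^1$ and
$2\pi$-periodic in the phase variables. The connection matrix
$C=(c_{ij})$ is real, with no restriction of sign or symmetry, and
\begin{equation}
\label{rows} \sum_{j=1}^n c_{ij}=c,\qquad 1\leq i\leq n.
\end{equation}
A {\bf synchronized oscillation} is a solution whose components all
equal one function $\overline\theta(t)$, which gains $2\pi$ in each
period. It is {\bf stable} if it is Liapunov stable and every solution
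starting sufficiently near it converges to one of its
time-translates. We call $C$ {\bf synchronizable} if, for some $S$ and
$f$, the system (\ref{gen}) has a stable synchronized oscillation. The
purpose of this paper is to find all synchronizable matrices.

Katriel \cite{katriel} solved the linearized problem. If
$\lambda_1=c,\lambda_2,\dots,\lambda_n$ are the eigenvalues of $C$,
the characteristic multipliers of the synchronized oscillation are
\begin{equation}
\label{chi}
e^{\chi(\lambda_i-c)},\qquad
\chi=\int_0^{2\pi}
\frac{S_y(\theta,cf(\theta,\theta))\,f_\beta(\theta,\theta)}
{S(\theta,cf(\theta,\theta))}\,d\theta .
\end{equation}
Hence, if $C$ has eigenvalues on both sides of the line
$\re\lambda=c$, the oscillation is unstable for all $S,f$ with
$\chi\neq0$. This suggests that such networks cannot synchronize at
all. We show that almost all of them can, and that the true
obstruction is of a different kind.

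For a set $B$ of oscillators put $c_{iB}=\sum_{j\in B}c_{ij}$. A
partition of $\{1,\dots,n\}$ is {\bf balanced} if, for any two
distinct classes $A,B$, the number $c_{iB}$ is the same for all
$i\in A$. A class $A$ is {\bf free} if these numbers vanish for all
classes $B\neq A$. We call $C$ {\bf separable} if some balanced
partition has two distinct free classes, and {\bf inseparable}
otherwise. We prove the following.

\noindent (i) A matrix satisfying (\ref{rows}) is synchronizable if
and only if it is inseparable (theorem \ref{class}). In particular it
is enough that $c$ be a simple eigenvalue.

\noindent (ii) The coupling need not be adapted to the network. There
is one $C^\infty$ function $f$, vanishing on the diagonal, such that
the oscillation $\theta_i=t$ of
\begin{equation}
\label{conv}
\theta_i'=1+\sum_{j=1}^n c_{ij}f(\theta_i,\theta_j),\qquad 1\leq i\leq n,
\end{equation}
is stable for every $n$ and every inseparable $C$ (theorem
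\ref{universal}). This is a local statement, with a basin that may
depend on $C$. Such an $f$ must have $\chi=0$, so the stability is not
exponential.

\noindent (iii) Fix a bound on the size and the connection strengths,
and a number $R<\pi$. Then one coupling function synchronizes all
initial phases lying in an arc of length $R$, on every network within
the bound which has a root and in which no set of inputs to an
oscillator cancels exactly (theorem \ref{half}).

\noindent (iv) Synchronizability is not determined by the spectrum of
$C$, and deciding it for integer matrices is coNP-complete (theorem
\ref{hard}).

\vspace{0.3cm}

For non-negative connections the answer is classical: the graph must
have a root, that is, an oscillator which influences all others along
directed paths \cite{lin,moreau}. Sinusoidal coupling then
synchronizes all phases in an open half circle
\cite[Proposition 4.1]{sarlette}. Signed networks have mostly been
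studied through the spectrum, by the master stability method
\cite{pecora}, of which (\ref{chi}) is an explicit instance; see
\cite{bronski,nishikawa}. Global results for sinusoidal coupling on
some oriented signed graphs appear in \cite{delabays}. Vibrational
control \cite{qin} stabilizes patterns of synchrony by modulating
selected connections from outside, in a way designed for the given
network. The system (\ref{conv}), in contrast, is autonomous and has
the same $f$ on every connection.

Two ingredients are borrowed. Balanced partitions and their invariant
subspaces come from the theory of coupled cell networks
\cite{aguiar,nijholt,stewart}. The use of oscillating terms to produce
a second-order drift is standard in nonlinear control
\cite{coron,durr}, and Scheinker and Krsti\'c \cite{scheinker} used the
fact that such a drift is insensitive to the sign of an unknown gain.
Here the drift must have the correct sign exactly, even when inputs of
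opposite signs nearly cancel, and inputs that cancel exactly must
first be pulled apart. These two points occupy most of section
\ref{stab}.

\section{An obstruction to stable synchronization}

We begin with the easy direction.

\begin{theorem}
\label{obstruction} If $C$ satisfies (\ref{rows}) and is separable,
then no system of the form (\ref{gen}) has a stable synchronized
oscillation.
\end{theorem}

To see this, take a balanced partition with free classes $A\neq A'$.
By (\ref{rows}), the total input to an oscillator from its own class
also depends only on that class. Therefore the states that are
constant on classes form an invariant set. On this set the phases of
$A$ and $A'$ both obey $\theta'=S(\theta,cf(\theta,\theta))$, which is
the equation of $\overline\theta$. Start $A$ at $\overline\theta(s)$,
with $s\neq0$ small, and all other classes at $\overline\theta(0)$. The
phases of $A$ and $A'$ then differ by
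$\overline\theta(t+s)-\overline\theta(t)$, a nonzero periodic function,
so they do not approach each other.

We add two remarks.

\noindent (i) The argument applies equally to periodic orbits of
oscillators with states in $\Real^m$ and vector-valued $f$. The
converse proved below thus shows that higher-dimensional oscillators
with additive inputs do not enlarge the class of synchronizable
networks.

\noindent (ii) For each $n$, the separable matrices form a finite
union of linear subspaces, and hence a closed set.

\section{Nonlinear stability of the synchronized oscillation}
\label{stab}

We now construct the function $f$ in (\ref{conv}). Condition
(\ref{rows}) is not needed for the construction. We write
$$x_i=\theta_i-t,\qquad \diam x=\max_i x_i-\min_i x_i .$$
The aim is to make $\diam x$ decrease in each cycle. For an integer
$N\geq2$, an {\bf $N$-network} is a matrix of size $n\leq N$ with all
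$|c_{ij}|\leq N$.

\subsection{Pulses}
\label{pulses}

A {\bf pulse} with radii $0<\delta<\rho$ is a $C^\infty$ function
$k(\alpha,d)$ on $\Real^2$ supported in
$$[0,\delta/10]\times\{\delta\leq|d|\leq\rho\}.$$
Take an $N$-network, a finite or infinite sequence of pulses $k_p$
with radii $\delta_p,\rho_p$, and a bounded increasing sequence
$\alpha_p$. Postponing periodicity, consider the system on $\Real^n$
\begin{equation}
\label{line}
\theta_i'=1+\sum_j c_{ij}\sum_p
k_p(\theta_i-\alpha_p,\theta_j-\theta_i).
\end{equation}
The {\bf window} of $k_p$ is $J_p=[\alpha_p,\alpha_p+\delta_p/10]$. We
assume that the sum over $p$ converges in $C^1$, that
$|k_p|\leq1/(2N^2)$, and that
\begin{equation}
\label{space}
\operatorname{dist}(J_p,J_{p'})>\rho_p+\delta_p\qquad(p'\neq p).
\end{equation}
Then $\frac12\leq\theta_i'\leq\frac32$, so $x(t)$ is constant for
large negative $t$ and for large positive $t$. The {\bf transfer map}
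sends the first of these constants to the second. It is continuous in
$(x,C)$, commutes with adding a number to all the $x_i$, and is
unchanged by a common shift of the windows.

Suppose that oscillator $i$ enters the window of a pulse $k$ with
radii $\delta,\rho$, and let $d_j=\theta_j-\theta_i$ at that moment.
The crossing takes time at most $\delta/5$. During it $x_i$ changes by
at most $\delta/10$, and each phase difference by at most $\delta/5$.
Call $j$ {\it relevant} if $\delta/2\leq|d_j|\leq\rho+\delta/2$. The
other oscillators have no effect on $i$ during the crossing. By
(\ref{space}), a relevant oscillator stays outside all windows during
the crossing, so its $x_j$ is constant. Taking the phase of $i$ as the
independent variable, we find that $x_i$ changes by exactly
$D=\xi(\delta/10)$, where
\begin{equation}
\label{scalar}
\frac{d\xi}{d\alpha}=\frac{G}{1+G},\qquad \xi(0)=0,\qquad
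G(\alpha,\xi)=\sum_j c_j\,k(\alpha,d_j-\xi),
\end{equation}
and $c_j=c_{ij}$. Irrelevant indices may be kept in this sum or
deleted from it.

We regard the {\bf displacement} $D$ as a function of an arbitrary
list of at most $N$ real pairs $(c_j,d_j)$ with $|c_j|\leq N$. The
pulse is {\bf $N$-safe} if $|k|\leq1/(2N^2)$ and, for every such list,
\begin{equation}
\label{safe}
D\leq0\ \text{ if all } d_j<\delta/2,\qquad
D\geq0\ \text{ if all } d_j>-\delta/2 .
\end{equation}
The {\it rest values} of oscillator $i$ are the values of $x_i$ at
times when $\theta_i$ is not in the interior of a window.

\begin{lemma}
\label{hull} Suppose that all pulses in (\ref{line}) are $N$-safe,
and that all $x_i$ lie in $[x_-,x_+]$ before the first window. Then
all rest values lie in $[x_-,x_+]$. In particular the transfer map
sends $[x_-,x_+]^n$ into itself.
\end{lemma}

\begin{proof}
For finitely many pulses, consider the first exit from a window with
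$x_i>x_+$. In this crossing $D>0$. Applying (\ref{safe}) to the
relevant oscillators, we find a relevant $j$ with $d_j\geq\delta/2$.
Its value $x_j$ is an earlier rest value, so at the exit
$x_i\leq x_j-\delta/2+\delta/10<x_+$, a contradiction. The lower bound
is proved in the same way. For infinitely many pulses, truncate the
sequence and use continuous dependence.
\end{proof}

\subsection{Construction of safe pulses}

Fix $w\in C^\infty(\Real)$, positive on $(-1,1)$ and zero elsewhere,
and put $w_l(s)=s^{l-1}w(s)$ for $1\leq l\leq N$. Let $\nu$ be a
complex linear combination of at most $N$ point masses on $\Real$. For
$m\in\mathbb Z$ define
$$Y_{m,l}=\nu\big(w_l(\cdot-m)\big),\qquad
Y_m=\Big(\sum_{l=1}^N|Y_{m,l}|^2\Big)^{1/2},\qquad
\widehat Y_m=\sum_{|m'-m|\leq2}Y_{m'} .$$
The next lemma will ensure that when inputs nearly cancel, the error
terms become small together with the main term.

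\begin{lemma}
\label{interp} If $\varphi$ is smooth and supported in $[m-2,m+2]$,
then $|\nu(\varphi)|\leq K_0\|\varphi\|_{C^N}\widehat Y_m$, where
$K_0$ depends only on $N$ and $w$.
\end{lemma}

\begin{proof}
By a partition of unity and a translation, it suffices to bound
$|\nu(\varphi)|$ by a multiple of $\|\varphi\|_{C^N}Y_0$ when
$\varphi$ is supported in $[-\frac34,\frac34]$. Let $Q$ be the
Lagrange polynomial that interpolates $\varphi/w$ at the atoms of
$\nu$ in $(-1,1)$. Its degree is less than $N$. Divided differences
are bounded by derivatives, so Newton's formula bounds the
coefficients of $Q$ by a multiple of $\|\varphi\|_{C^N}$, however
close the atoms are. Finally $\nu(\varphi)=\nu(Qw)$.
\end{proof}

Let $0<4\delta<r<\rho$. Choose a smooth function $\zeta$ with compact
support in $\{\delta<|d|<\rho\}$, equal to $1$ for
$3\delta\leq|d|\leq r$. To a list $(c_j,d_j)$ we attach the moments
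$$y_l=\sum_j c_j\,\zeta(d_j)\,d_j^{\,l},\qquad 1\leq l\leq N.$$

\begin{lemma}
\label{key} There are pulses $k^0,\dots,k^N$ with radii $\delta,\rho$,
and a number $\kappa\neq0$, with the following properties for all
sufficiently small $a>0$. Here $D^l_a$ denotes the displacement of
$ak^l$, and the estimates are uniform over all lists.

\noindent (i) Each $ak^l$ is $N$-safe, and the inequalities for $D$ in
(\ref{safe}) are strict if $(y_1,\dots,y_N)\neq0$.

\noindent (ii) $D^l_a$ and its first derivatives with respect to the
$d_j$ are $O(a^2)$, and
$$D^0_a-D^l_a=\kappa a^3y_l^3+O(a^4),\qquad 1\leq l\leq N.$$
\end{lemma}

\begin{proof}
Each pulse will have the form $\partial g/\partial\alpha$, where $g$
is itself a pulse. Put $P(\alpha,\xi)=a\sum_jc_jg(\alpha,d_j-\xi)$, so
that $G=P_\alpha$. Differentiate $\xi-P(\alpha,\xi)$ along a solution
of (\ref{scalar}). Over any interval $I$ at whose endpoints
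$g(\alpha,\cdot)$ vanishes, the change of $\xi$ is found to be
\begin{equation}
\label{exact}
-\int_I\frac{P_\alpha(P_\alpha+P_\xi)}{1+P_\alpha}\,d\alpha .
\end{equation}
Thus the displacement is $a^2$ times a smooth function of $a$ and the
list. It does not depend on $d_j$ when $|d_j|$ is large, so the first
assertion of (ii) follows by compactness.

The first half of the window will move the oscillator forward, and the
second half backward.

\vspace{0.2cm}
\noindent {\it Step 1: the forward half.} This half is the same for
all $N+1$ pulses. With $\Lambda\geq1$ and $b>0$ to be chosen, map
$(\delta,\rho)$ onto $\Real$ by
$$u(d)=\Lambda\tan\frac{\pi\,(d-(\rho+\delta)/2)}{\rho-\delta}.$$
Then $u'=v(u)$, where $v(u)=\pi(\Lambda^2+u^2)/((\rho-\delta)\Lambda)$.
Writing $v_m=v(m)$, we have
\begin{equation}
\label{slow}
\frac{v(m+s)}{v_m}-1=\frac{2ms+s^2}{\Lambda^2+m^2},
\end{equation}
a polynomial in $s$ with coefficients of modulus at most $1/\Lambda$.
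For $m\in\mathbb Z$ and $1\leq l\leq N$ set
$$H_{m,l}(d)=e^{-|m|}\,w_l(u(d)-m)\,e^{\ii bu(d)}$$
on $(\delta,\rho)$, and $H_{m,l}=0$ elsewhere.

Since $\sum_m1/v_m<\infty$, we can divide $(0,\delta/20]$ into
intervals $I_{m,l}$ of length $\mu/v_m$, arranged so that $|m|$ is
non-increasing from left to right. The number $\mu$ does not depend on
$b$. Fix a smooth function $\Gamma=\Gamma_1+\ii\Gamma_2$ with compact
support in $(0,1)$ and $\int\Gamma_1\Gamma_2'=1$. Let $\gamma_{m,l}$
be its copy on $I_{m,l}$ under the increasing affine change of
variable. Define
$$g(\alpha,d)=\re\big(\gamma_{m,l}(\alpha)H_{m,l}(d)\big),
\qquad\alpha\in I_{m,l}.$$
Every derivative of this expression is bounded by $e^{-|m|}$ times a
polynomial in $|m|$. Hence $g$, extended by zero to $\alpha\leq0$, is
smooth.

\vspace{0.2cm}
\noindent {\it Step 2: the main term.} Let $\nu$ have mass
$c_je^{\ii bu(d_j)}$ at $u(d_j)$ for each $d_j\in(\delta,\rho)$, and
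put
$$\omega_m=e^{-2|m|}v_m,\qquad E=\sum_m\omega_mY_m^2 .$$
By (\ref{slow}), consecutive weights $\omega_m$ have ratio at most
$3e^2$ in either order. So $\sum_m\omega_m\widehat Y_m^2$ is at most
an absolute constant times $E$.

On $I_{m,l}$ we have $P=a\re(\gamma_{m,l}Z)$, where
$Z(\xi)=\sum_jc_jH_{m,l}(d_j-\xi)$. Let $a^2Q_{m,l}$ be the value of
(\ref{exact}) on this interval when $\xi$ is replaced by $0$ and the
denominator by $1$. The normalization of $\Gamma$ gives, for constants
$z_1,z_2$,
$$\int\re(\gamma_{m,l}'z_1)\re(\gamma_{m,l}z_2)\,d\alpha
=\im(\overline{z_1}z_2).$$
Therefore
$$Q_{m,l}\geq-\im\big(\overline{Z(0)}Z'(0)\big)
-\frac{v_m}{\mu}|Z(0)|^2\int|\Gamma'|^2 .$$
Moreover
$$Z(0)=e^{-|m|}Y_{m,l},\qquad
-Z'(0)=e^{-|m|}v_m\big(\ii bY_{m,l}+\nu(\varphi)\big),$$
where
$$\varphi(m+s)=\ii b\,w_l(s)\Big(\frac{v(m+s)}{v_m}-1\Big)
+w_l'(s)\frac{v(m+s)}{v_m}.$$
By (\ref{slow}) and lemma \ref{interp}, $|\nu(\varphi)|$ is at most a
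constant times $(1+b/\Lambda)\widehat Y_m$. Summing, we get
$$\sum_{m,l}Q_{m,l}\geq
\Big(b-K_1\Big(1+\frac b\Lambda\Big)-\frac{K_1}{\mu}\Big)E,$$
where $K_1\geq1$ depends only on $N,w,\Gamma$. Choose $\Lambda=2K_1$,
which fixes $\mu$. Then choose $b$ so large that the factor
multiplying $E$ is at least $3$.

\vspace{0.2cm}
\noindent {\it Step 3: the error.} From now on, constants $K$ may
depend on the choices made so far, but not on $a$, $m$ or the list. On
$I_{m,l}$ we have $|G|\leq Ka(1+m^2)e^{-|m|}$ and
$\int|G|\,d\alpha\leq Kae^{-|m|}$. Because of the order of the
intervals, it follows that
\begin{equation}
\label{small} |\xi|\leq Kae^{-|m|}\quad\text{on } I_{m,l}.
\end{equation}
The preimages under $u$ of $[m-2,m-1]$ and $[m+1,m+2]$ have length at
least $1/(K(1+m^2))$. So if $a$ is small, then for all $m$ and all
$\xi$ satisfying (\ref{small}) the function $H_{m,l}(\cdot-\xi)$ is
supported in $u^{-1}([m-2,m+2])$. Apply lemma \ref{interp} to this
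function and to its first two derivatives, each expressed in the
variable $u$ and multiplied by $e^{-\ii bu}$. This gives
$$|Z(\xi)|+|Z'(\xi)|+|Z''(\xi)|\leq K(1+|m|)^Ke^{-|m|}\widehat Y_m .$$
Hence (\ref{exact}) on $I_{m,l}$ differs from $a^2Q_{m,l}$ by at most
$$Ka^3(1+|m|)^Ke^{-3|m|}\widehat Y_m^2 .$$
These errors add up to at most $Ka^3E$. For small $a$, the forward
half therefore increases $\xi$ by at least $2a^2E$.

\vspace{0.2cm}
\noindent {\it Step 4: the backward half.} Divide
$[\delta/20,\delta/10]$ into equal intervals $I_1,\dots,I_N$. Let
$\psi_l$ be translates of one smooth real function $\psi$, with
$\psi_l$ supported inside $I_l$ and odd about its midpoint. We require
$\int\psi'^3\neq0$, which holds if $\psi'$ consists of a sufficiently
tall and narrow central bump between two shallow negative ones. With
$0<\tau\leq1$ to be chosen, define
$$g(\alpha,d)=\sigma_l\,\tau\,\psi_l(\alpha)\,\zeta(d)\,d^{\,l},
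\qquad\alpha\in I_l .$$
For $k^0$ all the signs $\sigma_1,\dots,\sigma_N$ are $+1$. For $k^l$
we change $\sigma_l$ alone to $-1$.

Let $y_l(\xi)$ be the moment $y_l$ with each $d_j$ replaced by
$d_j-\xi$. On $I_l$ we have $G=\epsilon\psi_l'y_l(\xi)$, where
$\epsilon=\sigma_l\tau a$. If $y_l(\xi)=0$ on entering $I_l$, then
$\xi$ is constant on $I_l$. Otherwise, by uniqueness, $y_l(\xi)$ keeps
its sign, and
$$\frac{1}{|y_l(\xi)|}\frac{d\xi}{d\alpha}
=\pm\epsilon\psi_l'-\frac{G^2}{(1+G)|y_l(\xi)|}.$$
The integral of the right side over $I_l$ is negative, so $\xi$ is
strictly smaller at the exit than at the entry.

Now expand (\ref{exact}) on $I_l$, where
$\xi=\xi_{\rm entry}+\epsilon\psi_ly_l+O(\epsilon^2)$. The change of
$\xi$ is
$$-\epsilon^2y_l^2\int\psi'^2
+\epsilon^3\Big(y_l^3\int\psi'^3-y_l^2y_l'\int\psi\psi'^2\Big)
+O(\epsilon^4),$$
with $y_l,y_l'$ evaluated at $\xi_{\rm entry}$. The last integral
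vanishes by oddness. Since $\xi_{\rm entry}=O(a^2)$ by (\ref{exact}),
evaluating at $0$ instead costs $O(a^4)$. This proves the second
assertion of (ii), with $\kappa=2\tau^3\int\psi'^3$.

\vspace{0.2cm}
\noindent {\it Step 5: safety.} If all $d_j<\delta/2$, the forward
half has no effect. By step 4 the displacement is non-positive, and it
is negative if some $y_l\neq0$.

Suppose that all $d_j>-\delta/2$. Only the part of $\zeta$ on the
positive axis then matters. As $\xi=O(a)$, its translates by $\xi$ are
supported in a fixed compact subset of $(\delta,\rho)$. A finite
partition of unity and lemma \ref{interp} give
$$|y_l(\xi)|^2+|y_l'(\xi)|^2\leq KE .$$
By (\ref{exact}) the backward half decreases $\xi$ by at most
$K_2\tau^2a^2E$, with $K_2$ independent of $\tau$. Choose $\tau$ with
$K_2\tau^2\leq1$. The total displacement is then at least $a^2E$, and
$E>0$ if some $y_l\neq0$.
\end{proof}

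Let $T^l_a$ be the transfer map of the single pulse $ak^l$. When $i$
enters the window, a relevant $j$ has either completed its crossing or
not begun it, so $d_j=x_j-x_i+O(a^2)$, where $x$ is the initial
vector. An irrelevant $j$ contributes nothing to (\ref{scalar}),
whether we use $d_j$ or $x_j-x_i$, since these differ by at most
$\delta/10$. Lemma \ref{key}(ii) thus gives
\begin{equation}
\label{transfer}
T^l_a(x)_i=x_i+D^l_a\big((c_{ij},x_j-x_i)_j\big)+O(a^4).
\end{equation}

\subsection{Breaking cancellations}

A safe pulse need not decrease the diameter, because the inputs to an
extreme oscillator may come from oscillators of equal phase, with
strengths that add up to zero. The cubic term in lemma \ref{key} lets
us split groups of equal phase until the resulting partition is
balanced.

Fix $N$ and $r>0$. A {\bf word} is a finite sequence of $N$-safe
pulses, each with $\rho=2r$ and $\delta<r/4$. It acts by the
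composition of the transfer maps of its pulses, in order. By lemma
\ref{hull}, it preserves $[0,r]^n$ and does not increase the diameter.
Let $\Omega_q$ be the set of pairs $(x,C)$ in which $C$ is an
inseparable $N$-network and $x\in[0,r]^n$ has at least $q$ distinct
coordinates. This is a disjoint union over $n\leq N$.

\begin{lemma}
\label{word} Let $2\leq q\leq N+1$, let $\mathcal K\subset\Omega_q$ be
compact, and let $\varepsilon>0$. There is a word $W$ of length at
most $L_q=(N+2)^{N+1-q}-1$, whose pulses have $C^N$ norm at most
$\varepsilon$, such that $\diam W(x)<\diam x$ for all
$(x,C)\in\mathcal K$.
\end{lemma}

\begin{proof}
We use downward induction on $q$. The set $\Omega_{N+1}$ is empty, so
let $q\leq N$. The points of $\mathcal K$ with exactly $q$ distinct
coordinates form a compact set. Choose $\delta<r/4$ so that on this
set distinct coordinates differ by at least $3\delta$. Take the pulses
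of lemma \ref{key}, and put
$$x^0=x,\qquad x^{l+1}=T^l_a(x^l)\quad(0\leq l\leq N).$$
We claim that for all small $a$ and all $(x,C)\in\mathcal K$, either
$\diam x^{N+1}<\diam x$, or some $x^l$ has more than $q$ distinct
coordinates.

Suppose not. Then there is a sequence of counterexamples with $a\to0$
and $(x,C)\to(x^*,C^*)\in\mathcal K$. All the $x^l$ tend to $x^*$, so
$x^*$ has exactly $q$ distinct coordinates. Partition the oscillators
according to the value of $x^*_i$. Far along the sequence, each $x^l$
takes different values on different classes. Having at most $q$
values, it is constant on each class.

Since $x^l-x=O(a^2)$, formula (\ref{transfer}) and lemma
\ref{key}(ii) give
$$(x^1_i-x^0_i)-(x^{l+1}_i-x^l_i)=\kappa a^3y_{l,i}^3+O(a^4),
\qquad1\leq l\leq N,$$
where $y_{l,i}$ is the $l$-th moment of the list
$(c_{ij},x_j-x_i)_j$. The left side depends only on the class of $i$.
Dividing by $\kappa a^3$, passing to the limit and taking cube roots,
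we see that the same is true of
$$y^*_{l,i}=\sum_{B\not\ni i}c^*_{iB}\,(x^*_B-x^*_i)^l,
\qquad1\leq l\leq N.$$
Here $B$ runs over classes and $x^*_B$ is the value of $x^*$ on $B$.
The numbers $x^*_B-x^*_i$ are distinct and nonzero, so by Vandermonde's
determinant the $y^*_{l,i}$ determine the $c^*_{iB}$. Hence the
partition is balanced for $C^*$.

As $C^*$ is inseparable, the highest and the lowest class cannot both
be free. Take one that is not. Every $i$ in it has $y^*_{l,i}\neq0$
for some $l$. The differences $d_j$ with which $i$ enters the first
pulse tend to $x^*_j-x^*_i$. By lemma \ref{key}(i), far along the
sequence this pulse moves the whole class strictly inward. With lemma
\ref{hull} we get $\diam x^{N+1}\leq\diam x^1<\diam x$. This
contradiction proves the claim.

Fix $a$ as in the claim, with $\|ak^l\|_{C^N}\leq\varepsilon$ for all
$l$. Let $\sep x$ be the maximum, over all sets of $q+1$ indices, of
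the least distance between two of the corresponding coordinates, with
$\sep x=0$ if $n\leq q$. By compactness there is $\eta>0$ such that on
$\mathcal K$
\begin{equation}
\label{alt}
\max\big\{\diam x-\diam x^{N+1},\ \sep x^0,\dots,\sep x^{N+1}\big\}
\geq3\eta .
\end{equation}
The pairs $(z,C)$ with $z\in[0,r]^n$, $\sep z\geq\eta$ and $C$
occurring in $\mathcal K$ form a compact subset of $\Omega_{q+1}$. Let
$V$ be the word which the induction hypothesis provides for this set
and a bound $\varepsilon'\leq\varepsilon$. Put
$$W=(V,\ ak^0,\ V,\ ak^1,\ \dots,\ V,\ ak^N,\ V).$$
Its length is at most $(N+2)L_{q+1}+N+1=L_q$.

Let $z^0,\dots,z^{N+1}$ be the vectors that enter the successive
copies of $V$. Each copy moves a coordinate by at most
$L_{q+1}N^2r\varepsilon'$. The maps $T^l_a$ are uniformly continuous
in $(x,C)$, so for small $\varepsilon'$ we have
$|z^l_i-x^l_i|\leq\eta$ for all $l,i$, throughout $\mathcal K$. By
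(\ref{alt}), either $\diam z^{N+1}<\diam x$, or $\sep z^l\geq\eta$ for
some $l$. In the second case the corresponding copy of $V$ strictly
decreases the diameter. No other part of $W$ increases it.
\end{proof}

\subsection{A universal coupling function}
\label{assembly}

The bound on the length in lemma \ref{word} is independent of $r$,
$\mathcal K$ and $\varepsilon$. This allows us to fit infinitely many
words into one cycle.

Let $\mathcal C_N$ be the compact set of $N$-networks at distance at
least $1/N$ from the separable matrices of the same size. Every
inseparable matrix lies in $\mathcal C_N$ for all large $N$. Put
$r_N=2^{-N}(N+2)^{-N}$. Apply lemma \ref{word} with $r=r_N$, $q=2$ and
$\varepsilon=2^{-N}$. Using translation invariance, we obtain a word
$W_N$ of fewer than $(N+2)^N$ pulses such that
\begin{equation}
\label{shell}
\diam W_N(x)<\diam x\quad\text{if}\quad
C\in\mathcal C_N,\quad r_{N+1}\leq\diam x\leq r_N .
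\end{equation}

Fix $N_0\geq2$, and list the pulses of $W_{N_0},W_{N_0+1},\dots$ in
order as $k_0,k_1,\dots$. Put $\alpha_0=0$, and
$\alpha_{p+1}=\alpha_p+3r_N$ when $k_p$ belongs to $W_N$. Then
(\ref{space}) holds, and all windows lie in $[0,\frac32]$. Define
\begin{equation}
\label{deff}
f(\alpha,\beta)=\sum_p\sum_{m,m'\in\mathbb Z}
k_p(\alpha-\alpha_p-2\pi m,\ \beta-\alpha-2\pi m').
\end{equation}
The windows are disjoint, and the pulses of $W_N$ have $C^N$ norm at
most $2^{-N}$. So the series converges in $C^\infty$, and $f$ tends to
zero in $C^\infty$ as $N_0\to\infty$. Clearly $f(\theta,\theta)=0$.

Let $C$ be inseparable, and choose $N_1\geq N_0$ with
$C\in\mathcal C_N$ for all $N\geq N_1$. Let $\Phi$ be the transfer map
of the pulses of $W_{N_1},W_{N_1+1},\dots$, all of which are
$N_1$-safe. We show that
\begin{equation}
\label{strict}
\diam\Phi(x)<\diam x\quad\text{if}\quad0<\diam x\leq r_{N_1}.
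\end{equation}
Choose $N\geq N_1$ with $r_{N+1}\leq\diam x\leq r_N$. The gap after
each window of $W_{N_1},\dots,W_N$ is longer than $2r_N$. By lemma
\ref{hull}, all oscillators leave such a window before any of them
enters the next. Thus $\Phi$ consists of $W_{N_1},\dots,W_N$, followed
by the transfer map of the remaining pulses. None of these maps
increases the diameter. If it has not decreased before $W_N$, then
$W_N$ decreases it, by (\ref{shell}). This proves (\ref{strict}).

Suppose that $\diam x\leq r_{N_1}$. By lemma \ref{hull}, the intervals
spanned by the coordinates of $x,\Phi(x),\Phi^2(x),\dots$ are nested.
By continuity, a limit point $z$ of this sequence satisfies
$\diam\Phi(z)=\diam z$, so $\diam z=0$. The sequence therefore
converges to a vector $(s,\dots,s)$.

Finally consider a solution of (\ref{conv}) with
$x(-1)\in[-\eta,\eta]^n$. Gronwall's inequality gives
$|x_i(t)|\leq K\eta$ for $-1\leq t\leq2\pi-1$, with $K$ depending on
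$f$ and $C$. If $\eta$ is small, the phase differences stay below the
inner radii of the finitely many pulses that precede $W_{N_1}$, so
these pulses have no effect. Hence
$$x(2\pi-1)=\Phi(x(-1))\in[-\eta,\eta]^n,$$
and the argument can be repeated in every cycle. This gives Liapunov
stability, and $x(2\pi m-1)\to(s,\dots,s)$ as $m\to\infty$. Comparing
with the solution $\theta_i=t+s$ over each cycle, we get
$\theta_i(t)-t\to s$. Other initial phases are covered by continuous
dependence. We have proved:

\begin{theorem}
\label{universal} There is a $C^\infty$ function $f$, $2\pi$-periodic
in both variables and vanishing on the diagonal, with the following
property. For every $n\geq2$ and every inseparable real $n\times n$
matrix $C$, the synchronized oscillation $\theta_i=t$ of (\ref{conv})
is stable. Such functions exist in every $C^\infty$ neighbourhood of
zero.
\end{theorem}

Since (\ref{conv}) is the case $S(\phi,y)=1+y$ of (\ref{gen}),
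theorems \ref{obstruction} and \ref{universal} combine to give:

\begin{theorem}
\label{class} A real matrix satisfying (\ref{rows}) is synchronizable
if and only if no balanced partition has two distinct free classes.
\end{theorem}

The degeneracy of the construction cannot be avoided. If $C$ has
eigenvalues on both sides of $\re\lambda=c$, then by (\ref{chi}) a
stable synchronized oscillation must have $\chi=0$, and all its
multipliers equal $1$. On such a network a small change of $f$ can
destroy stability. Approximate synchronization survives, however. A
stable periodic orbit attracts a neighbourhood uniformly, so after a
sufficiently small perturbation of the equations, solutions starting
in that neighbourhood eventually remain within any prescribed distance
of the orbit.

\section{Connection matrices and synchronizability}

We now work out the criterion for several classes of networks. Theorem
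numbers in \cite{katriel} refer to the arXiv version.

\subsection{A simple eigenvalue}

Suppose that $C$ satisfies (\ref{rows}) and has a balanced partition
with two free classes. The matrix $C-cI$ preserves the space of
vectors that are constant on classes, and the image of each such
vector vanishes on both free classes. So its kernel has dimension at
least two. We conclude:

\begin{theorem}
\label{simple} If $C$ satisfies (\ref{rows}) and $C-cI$ has rank
$n-1$, then $C$ is synchronizable. In particular, almost every matrix
satisfying (\ref{rows}) is synchronizable.
\end{theorem}

\subsection{Three oscillators}

Of two disjoint classes among three oscillators, one is a single
oscillator. If there is no self-coupling and $c\neq0$, this class is
not free. All such networks are therefore synchronizable. An example is
$$C=\begin{pmatrix}0&4&-3\\1&0&0\\0&1&0\end{pmatrix},$$
with $c=1$. Its other eigenvalues $(-1\pm\sqrt{13})/2$ lie on opposite
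sides of $c$, so synchronization is unstable whenever $\chi\neq0$.

\subsection{Rings}

Take a ring of five oscillators, with strength $1$ between nearest
neighbours and $-1$ between second neighbours. Then $c=0$ is a simple
eigenvalue, and the other eigenvalues are $\pm\sqrt5$. The ring is
synchronizable by theorem \ref{simple}. This shows that the hypothesis
$\chi\neq0$, which appears in Theorem 5(i) of \cite{katriel}, is also
needed in the instability statement for rings, Theorem 9(i), where it
is omitted.

\subsection{Two populations}

Take two groups of $m\geq2$ oscillators, with strength $p$ within a
group, strength $q$ between the groups, and no self-coupling. Apart
from the eigenvalue $0$ belonging to $(1,\dots,1)$, the eigenvalues of
$C-cI$ are $-2mq$ and $-m(p+q)$. If $q=0$, the two groups are free
classes. If $p+q=0$, divide the oscillators into pairs with one member
from each group; every pair is then free. So the network is
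synchronizable exactly when $q(p+q)\neq0$, whereas stability can be
obtained by linearization only when $q(p+q)>0$.

\subsection{Networks without cancellations}

We say that $C$ has {\bf no cancellations} if $c_{iB}\neq0$ whenever
$i\notin B$ and $c_{ij}\neq0$ for some $j\in B$. This holds for
non-negative matrices, and for almost all choices of real strengths on
a given graph.

Call a set $A$ {\it closed} if $c_{ij}=0$ for $i\in A$, $j\notin A$. A
directed graph has a root exactly when it has no two disjoint nonempty
closed sets. Two such sets, together with the remaining oscillators as
singletons, form a balanced partition with two free classes.
Conversely, without cancellations every free class is closed. So a
network without cancellations is inseparable if and only if it has a
root.

For these networks we can also obtain a large basin. Fix $N$ and
$0<R<\pi$. Choose $R<r_0<\rho_0<\pi$, and $\delta_0>0$ with
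$8\delta_0<r_0$ and $\rho_0+12\delta_0<\pi$. For $p\geq1$ put
$$\delta_p=10^{-p}\delta_0,\qquad r_p=50\delta_p,\qquad
\rho_p=80\delta_p .$$
For $p\geq0$ let $k_p$ be the pulse $ak^0$ of lemma \ref{key} for
$\delta_p,r_p,\rho_p$, with $a$ so small that
$\|k_p\|_{C^p}\leq2^{-p}\varepsilon$, where
$0<\varepsilon\leq1/(2N^2)$. Put $\alpha_0=0$ and
$\alpha_{p+1}=\alpha_p+\rho_p+2\delta_p$. Then (\ref{space}) holds and
all windows lie in $[0,\pi)$. Let $\Phi$ be the transfer map, and
define $f$ by (\ref{deff}).

Let $C$ be an $N$-network with a root and no cancellations. Let $x$
have extreme coordinates $x_-<x_+$, with $x_+-x_-\leq r_0$. We make
two observations.

\noindent (a) {\it Once a rest value of an oscillator is below $x_+$,
its later rest values are bounded away from $x_+$; and likewise for
$x_-$.} Indeed, by (\ref{safe}) and lemma \ref{hull}, a positive
displacement in $J_p$ requires $x_+-x_i\geq\delta_p/2$. Its size is at
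most $2^{-p}\delta_p/10$. So $x_+-x_i$ is multiplied by at least
$1-2^{-p}/5$, and these factors have a positive product.

\noindent (b) {\it If $x_i$ is extreme, and $c_{ij}\neq0$ for some $j$
with $x_j\neq x_i$, then $\Phi(x)_i\neq x_i$.} Otherwise, by (a), all
rest values of $i$ equal $x_i$. Let $z_p$ be the distance from $x_i$
to the rest value with which $j$ enters $J_p$. We have $z_p\leq r_0$
and $|z_{p+1}-z_p|\leq\delta_p/10$, and $\inf z_p>0$ by (a). Let $p$
be the first index with $z_p\geq4\delta_p$. If $p\geq1$, then
$z_p\leq41\delta_p$. So in all cases $z_p$ and $z_{p+1}$ lie in
$[3\delta_p,r_p]$. The gaps adjacent to $J_p$ are longer than
$r_p+\delta_p$. Hence $j$ lies in one of them when $i$ enters $J_p$,
and $|d_j|$ equals $z_p$ or $z_{p+1}$. The total strength that $i$
receives from the oscillators at phase difference $d_j$ is nonzero,
and $\zeta(d_j)=1$. By Vandermonde's determinant, some moment $y_l$ is
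nonzero. All relevant oscillators are on one side of $i$, so lemma
\ref{key}(i) gives a nonzero displacement, a contradiction.

The sets of oscillators at $x_-$ and at $x_+$ cannot both be closed.
By (a) and (b), each application of $\Phi$ removes a member from one
of them and adds none, until one of them is empty. Thus
$\diam\Phi^N(x)<\diam x$. As in section \ref{assembly}, the iterates
of $x$ converge to a vector with equal coordinates.

It remains to pass to (\ref{conv}). Suppose that the initial phases
lie in an interval of length $R$. Within time $4\pi$ the leading phase
reaches a multiple of $2\pi$. If $8\pi N^2\varepsilon<r_0-R$, the
diameter is then less than $r_0$. From that time on, all phase
differences are at most $r_0+\delta_0/5<\pi$, and each cycle replaces
$x$ by $\Phi(x)$. Stability and convergence follow as before. We thus
have a version of the half-circle theorem for connections of arbitrary
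signs:

\begin{theorem}
\label{half} For every $N\geq2$ and $0<R<\pi$ there is a $C^\infty$
coupling function $f$, vanishing on the diagonal, with the following
property. For every $N$-network with a root and no cancellations, the
synchronized oscillation of (\ref{conv}) is stable, and every solution
whose initial phases lie in an interval of length $R$ converges to one
of its time-translates.
\end{theorem}

\subsection{Larger networks}

When cancellations are allowed, the criterion is harder to test. Let
$h_1,\dots,h_n$ be nonzero integers with sum zero, and put
$c_{ij}=h_j$. Every partition is balanced, and a class is free exactly
when the $h_j$ sum to zero over each of the other classes. So $C$ is
separable if and only if the $h_j$ sum to zero over some nonempty
proper set of indices.

For example, $h=(1,1,1,-3)$ gives a synchronizable network and
$h=(1,1,-1,-1)$ does not. Both matrices have rank one and square zero,
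so they are similar.

Given positive integers $a_1,\dots,a_m$ with sum $s$, take
$$h=(2a_1,\dots,2a_m,-s,-s).$$
A nonempty proper set with sum zero must contain exactly one of the
last two indices. So $C$ is separable if and only if the $a_j$ can be
divided into two parts of equal sum, and this problem is NP-complete
\cite{karp}. On the other hand, for any integer matrix, a balanced
partition with two free classes can be verified in polynomial time.
With theorem \ref{class} this gives:

\begin{theorem}
\label{hard} Synchronizability is not determined by $c$ and the Jordan
form of $C$. Deciding whether an integer matrix satisfying
(\ref{rows}) is synchronizable is coNP-complete, and remains so for
matrices of rank one.
\end{theorem}

\end{document}
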